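# A Necessary and Sufficient Condition for the Minimax Formula for Marginal Values to Hold under All Perturbations of a Nonlinear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an inf-bounded nonlinear program with continuously differentiable data whose optimal solutions satisfy the Mangasarian–Fromovitz condition. We show that the minimax formula for the directional derivatives of the optimal value holds, with the minimum attained, under every inf-bounded $C^1$ perturbation if and only if each optimal solution stays locally optimal in certain partial Lagrangian relaxations. These relaxations contain no penalty term. For $C^2$ data, a corresponding criterion is proved under Rockafellar's second-order constraint qualification. It replaces his assumption of augmentable multipliers by a strictly weaker one. If multipliers merely exist at all optimal solutions, a version for epi-derivatives holds with no constraint qualification.

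*Key words:* Optimal Value Function, Directional Derivatives, Lagrangian Relaxation, Second-Order Multipliers.

## 1. Introduction

Let $f_0,\dots,f_m$ be functions of class $C^1$ on $V\times\mathbb R^n$, where $V\subset\mathbb R^d$ is open. For $v\in V$ consider the problem

$$\text{minimize } f_0(v,x)\quad\text{subject to}\quad F(v,x)\in K,\tag{$P_v$}$$

where $F=(f_1,\dots,f_m)$ and $K=\mathbb R^s_-\times\{0\}^{m-s}$. Write $p(v)$ for its optimal value and $X(v)$ for its set of optimal solutions. We wish to determine when the directional derivatives of $p$ are given by a minimax over solutions and Lagrange multipliers.

Throughout, $v$ is fixed, $(P_v)$ is feasible, and the family is *inf-bounded* at $v$: for each $\alpha\in\mathbb R$ there is an $\varepsilon>0$ such that

$$\{(v',x): |v'-v|\le\varepsilon,\ f_0(v',x)\le\alpha,\ \operatorname{dist}(F(v',x),K)\le\varepsilon\}\ \text{ is bounded.}\tag{1.1}$$

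In particular $X(v)$ is nonempty and compact. The *Hadamard derivative* of $p$, when it exists, is

$$p'(v;k)=\lim_{t\downarrow0,\ k'\to k}\frac{p(v+tk')-p(v)}{t}.$$

Put $l=f_0+y\cdot F$ and $l_0=y\cdot F$. For a feasible $x$, let $I(x)=\{i\ge1: f_i(v,x)=0\}$ and

$$Y^1(x)=\{y\in\mathbb R^m:\ \nabla_xl(v,x,y)=0,\ \ y_i\ge0\ (i\le s),\ \ y_i=0\ (i\notin I(x))\}.$$

Replacing $l$ by $l_0$ gives the cone $Y^1_0(x)$ of singular multipliers. The Mangasarian–Fromovitz condition is $Y^1_0(x)=\{0\}$. At a locally optimal solution it makes $Y^1(x)$ nonempty and compact [6]. The formula under study is

$$p'(v;k)=\min_{x\in X(v)}\ \max_{y\in Y^1(x)}\nabla_vl(v,x,y)\cdot k\qquad\text{for all }k.\tag{1.2}$$

Here and below, asserting such a formula includes asserting that the derivative exists and that the minimum is attained.

Formula (1.2) originates with Gol'shtein [10] in convex programming. Without convexity, but under the Mangasarian–Fromovitz condition, it has been derived from several different hypotheses. Gauvin and Dubeau [7] assume that each solution has a unique multiplier. Janin [11] assumes constant rank for all subfamilies of the active gradients. Rockafellar [17, Theorem 1], whose work is our starting point, assumes $C^2$ data and

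$$\operatorname{ri}Y^1(x)\subset Y^a(x)\tag{1.3}$$

at each solution. Here ri denotes relative interior, and $Y^a(x)$ is the set of *augmentable* multipliers. These are the $y\in Y^1(x)$ such that, for some $\rho>0$, the point $x$ locally minimizes the augmented Lagrangian

$$x'\mapsto\min\{f_0(v,x')-y\cdot u+\tfrac\rho2|u|^2:\ F(v,x')+u\in K\}.$$

Later work uses directional second-order sufficient conditions (Gauvin and Janin [8], Bonnans and Shapiro [4, Chapter 4]), relaxed constant rank (Minchenko and Stakhovski [14], Bai and Ye [2]), or unique multipliers with weaker regularity (Bai and Ye [3]). All these conditions are only sufficient. Some hypothesis is needed, because second-order upper estimates of the derivative can fall below the right side of (1.2); see [4, 9].

The condition introduced here is both necessary and sufficient. Let $x\in X(v)$ have $Y^1(x)\ne\emptyset$, and let $L^1(x)$ be the subspace spanned by differences of elements of $Y^1(x)$. Call $J\subset\{1,\dots,m\}$ a *free set* if the coordinate projection $z\mapsto z_J$ maps $L^1(x)$ bijectively onto $\mathbb R^J$. Free sets exist, lie in $I(x)$, and have $\dim Y^1(x)$ elements. Move just these constraints into the objective:

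$$\text{minimize } f_0(v,x')+\sum_{i\in J}y_if_i(v,x')\quad\text{subject to the constraints of $(P_v)$ with } i\notin J.\tag{$R_y$}$$

We call $x$ *relaxable* if, for some free set $J$, it is locally optimal in $(R_y)$ for every $y\in\operatorname{ri}Y^1(x)$. The neighborhood of optimality may depend on $y$. Theorem 4 will show that the choice of $J$ is immaterial.

By a *perturbation* of $(P_v)$ we mean any $C^1$ family, with any finite number of parameters, that has the functions $f_i(v,\cdot)$ at a base parameter and is inf-bounded there. The given family is one such.

**Theorem 1.** *Suppose $Y^1_0(x)=\{0\}$ for every $x\in X(v)$. Then the following are equivalent.*

(a) *Every $x\in X(v)$ is relaxable.*

(b) *Every perturbation of $(P_v)$ satisfies* (1.2) *at its base parameter.*

*If $X(v)$ is finite,* (a) *already follows from* (1.2) *for the perturbations $f_0(v,x)+\tau g(x)$, $F(v,x)+u$, with parameters $(u,\tau)$ and with $g$ bounded and of class $C^\infty$. If $X(v)$ is a singleton, the one perturbation with $g=0$ suffices.*

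Necessity thus refers to a class of perturbations and to all directions. When (a) fails, the formula may survive for a particular family or direction, or the derivative may exist and obey another formula, as in [4, 8]. We do not characterize those situations.

Let $I_+(x)$ consist of the indices $i>s$ and the indices $i\le s$ having $y_i>0$ for some $y\in Y^1(x)$.

**Corollary 1.** *A point $x\in X(v)$ with $Y^1(x)\neq\emptyset$ is relaxable in each of these cases:*

(i) *$Y^1(x)$ is a singleton;*

(ii) *condition* (1.3) *holds, as it does in a convex program;*

(iii) *the single family $\{\nabla_xf_i(v,x'):i\in I_+(x)\}$ has constant rank for $x'$ near $x$.*

*Hence* (1.2) *holds if every optimal solution satisfies the Mangasarian–Fromovitz condition and falls under one of these cases.*

The use of a single family in (iii) resembles the subspace component condition of [1]. The next example shows that relaxability goes beyond all three cases.

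**Example 1.** For a constant $a$, minimize $x_3+x_1x_2$ subject to

$$ax_1^4-x_3+v_1\le0,\qquad x_1^4-x_3+v_2\le0,\qquad x_2+v_3=0.$$

At $v=0$ the family is inf-bounded and $X(0)=\{0\}$. We have $Y_0^1(0)=\{0\}$ and $Y^1(0)=\{(\lambda,1-\lambda,0):0\le\lambda\le1\}$. With $J=\{1\}$, problem $(R_y)$ minimizes $(1-\lambda)x_3+\lambda ax_1^4$ subject to $x_3\ge x_1^4$ and $x_2=0$. The origin is locally optimal for all $\lambda\in(0,1)$ exactly when $a\ge0$. By Theorem 1,

$$p'(0;k)=\max\{k_1,k_2\}\ \text{ for all }k\quad\Longleftrightarrow\quad a\ge0.$$

Yet no multiplier is augmentable. Indeed, for $x'=(t,-t^2,0)$ and $u=-F(0,x')$, the objective equals $-t^3$, while $y\cdot u$ and $|u|^2$ are $O(t^4)$. The rank condition fails for $a\ne1$. The second-order sufficient conditions fail too, since the Hessian form of $l$ vanishes on the critical cone, which is the $x_1$-axis. Replacing $4$ by a larger even exponent shows that no fixed number of derivatives at the solution can decide whether (1.2) holds.

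## 2. Second-order results

The sharper form of Rockafellar's theorem uses smaller multiplier sets, introduced in [16, 17]. To define them, suppose the $f_i$ are of class $C^2$. Let $\mathcal M(x)$ be the collection of all limits of sequences of subspaces

$$M^j=\{w:\nabla_xf_i(v^j,x^j)\cdot w=0\ \text{ for all } i\in I(x)\},\qquad (v^j,x^j)\to(v,x).\tag{2.1}$$

Convergence of subspaces means convergence of their orthogonal projections, so every sequence has a convergent subsequence. Put

$$Y^2(x)=\{y\in Y^1(x):\ \nabla^2_{xx}l(v,x,y)\text{ is positive semidefinite on some }M\in\mathcal M(x)\},$$

and define $Y^2_0(x)$ likewise from $Y^1_0(x)$ and $l_0$. These sets need not be convex. If $x$ is locally optimal and $Y^2_0(x)=\{0\}$, then $Y^2(x)$ is nonempty and compact [17, Theorem 2].

For $r=1,2$, define $L^r(x)$ and free sets from $Y^r(x)$ as in Section 1, and write co for convex hull. A point $x\in X(v)$ is *relaxable of order $r$* if

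$$Y^r(x)\ne\emptyset,\qquad Y^r_0(x)\subset L^r(x),\tag{2.2}$$

and, for some free set, $x$ is locally optimal in $(R_y)$ for every $y\in\operatorname{ri}\operatorname{co}Y^r(x)$.

Condition (2.2) is automatic when $Y^r_0(x)=\{0\}$. For $r=1$ it reduces to $Y^1(x)\neq\emptyset$, because $Y^1(x)+Y^1_0(x)\subset Y^1(x)$. So order $1$ is the notion of Section 1.

Since $\mathcal M(x)$ depends on the parameterization, we now enlarge the given family instead of replacing it. An *extension* is a family

$$\text{minimize } f_0(v',x)+\gamma(\tau,x)\quad\text{subject to}\quad F(v',x)+u\in K,$$

where $\gamma$ is a bounded $C^1$ function on $(-1,1)\times\mathbb R^n$ with $\gamma(0,\cdot)=0$. It is inf-bounded at $(v,0,0)$. Denote its optimal value by $q(v',u,\tau)$, so that $p=q(\cdot,0,0)$. For a direction $\zeta=(k,h,\kappa)$ put

$$\Phi^r(x;\zeta)=\sup_{y\in Y^r(x)}\big[\nabla_vl(v,x,y)\cdot k+y\cdot h\big]+\kappa\,\partial_\tau\gamma(0,x).$$

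**Theorem 2.** *Suppose the $f_i$ are of class $C^2$ and $Y^2_0(x)=\{0\}$ for every $x\in X(v)$. Then the following are equivalent.*

(a) *Every $x\in X(v)$ is relaxable of order $2$.*

(b) *For every extension and every $\zeta$, the Hadamard derivative of $q$ at $(v,0,0)$ in direction $\zeta$ equals $\min_{x\in X(v)}\Phi^2(x;\zeta)$.*

*In particular,* (a) *implies*

$$p'(v;k)=\min_{x\in X(v)}\ \max_{y\in Y^2(x)}\nabla_vl(v,x,y)\cdot k\qquad\text{for all }k.\tag{2.3}$$

*If $X(v)$ is finite, it suffices in* (b) *to take $\gamma=\tau g(x)$ with $g$ bounded and $C^\infty$. If $X(v)$ is a singleton, $\gamma=0$ suffices.*

**Corollary 2.** *For $C^2$ data, a point $x\in X(v)$ is relaxable of order $2$ if $\emptyset\ne Y^2(x)\subset\operatorname{cl}Y^a(x)$, or if $Y^2(x)$ is a singleton and $Y_0^2(x)=\{0\}$.*

With the second-order constraint qualification, these two cases are the hypotheses of Theorems 3 and 4 of [17]. Both of those theorems are therefore contained in Theorem 2.

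**Example 2.** In Example 1 introduce variables $\xi\in\mathbb R^4$, add $|\xi|^4$ to the objective, and add the constraint $\xi_1^2+\xi_2^2-\xi_3^2-\xi_4^2+v_4=0$. The Mangasarian–Fromovitz condition now fails.

Each $M\in\mathcal M(0)$ is the product of a subspace of the $x_1$-axis and a subspace of $\mathbb R^4$ of dimension at least three. On the latter, the new quadratic form takes both signs. Hence $Y^2_0(0)=\{0\}$ and $Y^2(0)=\{(\lambda,1-\lambda,0,0):0\le\lambda\le1\}$. As before, (2.3) holds exactly when $a\ge0$. Since $Y^a(0)=\emptyset$, neither case of Corollary 2 applies.

The constraint qualification can be dropped if the direction is allowed to adjust. Write

$$\Delta(t,\zeta)=\frac{q((v,0,0)+t\zeta)-p(v)}t,\qquad q_+(\zeta)=\liminf_{t\downarrow0,\ \zeta'\to\zeta}\Delta(t,\zeta').$$

As in [18], $q$ has *epi-derivative* $D$ at $(v,0,0)$ if the following holds for every $\zeta$ and every $t_j\downarrow0$: all sequences $\zeta^j\to\zeta$ satisfy $\liminf\Delta(t_j,\zeta^j)\ge D(\zeta)$, and some such sequence satisfies $\limsup\Delta(t_j,\zeta^j)\le D(\zeta)$. The value $+\infty$ is allowed.

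**Theorem 3.** *Let $r\in\{1,2\}$, let the $f_i$ be of class $C^r$, and suppose $Y^r(x)\ne\emptyset$ for every $x\in X(v)$. Then the following are equivalent.*

(a) *Every $x\in X(v)$ is relaxable of order $r$.*

(b) *For every extension, $q$ has the epi-derivative $\min_{x\in X(v)}\Phi^r(x;\cdot)$ at $(v,0,0)$.*

(c) *For every extension and every $\zeta$, one has $q_+(\zeta)=\min_{x\in X(v)}\Phi^r(x;\zeta)$.*

**Corollary 3.** *Suppose every $x\in X(v)$ is relaxable of order $1$ and admits a constant $C$ such that*

$$\operatorname{dist}\big(x',\{x'':F(v',x'')\in K\}\big)\le C\operatorname{dist}(F(v',x'),K)\quad\text{for }(v',x')\text{ near }(v,x).\tag{2.4}$$

*Then* (1.2) *holds with* sup *in place of* max.

Property (2.4) is Robinson stability. In [2] a directional form of it is combined with relaxed constant rank, whose role is taken here by relaxability.

## 3. Upper and lower estimates

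Fix $r\in\{1,2\}$, assume $C^r$ data, and drop the superscript $r$. When the parameter equals $v$ we write $f_i(x)$ and $F(x)$. Put $[t]_+=\max\{t,0\}$ and $\sigma_x(h)=\sup\{y\cdot h:y\in Y(x)\}$.

The first two lemmas are local and do not use (1.1). They follow the penalty approach to multiplier rules [13]. The second is a localized counterpart of the Lipschitz estimate in [17, Theorem 5].

**Lemma 1.** *Let $x$ be feasible in $(P_v)$ and $(v^j,x^j,z^j,u^j)\to(v,x,x,0)$. Suppose $(x^j,u^j)$ locally minimizes*

$$f_0(v^j,x')+|x'-z^j|^4+\psi_j(u)\quad\text{subject to}\quad F(v^j,x')+u\in K,\tag{3.1}$$

*where $\psi_j$ is $C^2$ near $u^j$. Put $y^j=-\nabla\psi_j(u^j)$. Then every cluster point of $y^j$ lies in $Y(x)$. If $|y^j|\to\infty$, every cluster point of $y^j/|y^j|$ lies in $Y_0(x)$.*

**Proof.** For large $j$ the constraints with $i\notin I(x)$ are inactive. Varying $u$ alone gives $y^j_i\ge0$ for $i\le s$ and $y^j_i=0$ for $i\notin I(x)$.

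Define $u_i(x')=u^j_i+f_i(v^j,x^j)-f_i(v^j,x')$ for $i\in I(x)$, and $u_i(x')=u_i^j$ otherwise. The pair $(x',u(x'))$ is feasible for $x'$ near $x^j$. After this substitution, the objective in (3.1) has an unconstrained local minimum at $x^j$. Hence

$$|\nabla_xl(v^j,x^j,y^j)|=4|x^j-z^j|^3.$$

The derivative of $u(\cdot)$ at $x^j$ vanishes on the subspace $M^j$ of (2.1). So for $r=2$ we also have

$$w\cdot\nabla^2_{xx}l(v^j,x^j,y^j)w\ge-12|x^j-z^j|^2|w|^2\qquad(w\in M^j).$$

Pass to the limit along a subsequence on which $M^j$ also converges, dividing first by $|y^j|$ in the unbounded case. ∎

**Lemma 2.** *Let $x$ be locally optimal in $(P_v)$ with $Y_0(x)=\{0\}$, and let $Y(x)$ lie in the open ball with center $c$ and radius $R>0$. Suppose $(v^j,z^j,a^j)\to(v,x,0)$ and $F(v^j,z^j)+a^j\in K$. Then for large $j$ there are points $x^j$, converging to $x$, with*

$$F(v^j,x^j)\in K,\qquad f_0(v^j,x^j)\le f_0(v^j,z^j)-c\cdot a^j+R|a^j|.\tag{3.2}$$

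**Proof.** Let $U$ be a closed ball around $x$ on which $x$ is optimal, and put

$$\psi_j(u)=-c\cdot u+R|u|+j\big[|u|^2-|a^j|^2\big]_+^3.$$

Let $(x^j,u^j)$ solve (3.1) with the additional restrictions $x'\in U$ and $|u|\le1$. For large $j$ the pair $(z^j,a^j)$ is admissible. The minimum therefore exists and is at most the right side of the inequality in (3.2), which tends to $f_0(x)$.

It follows that the last term of $\psi_j(u^j)$ is bounded, so $u^j\to0$. Any cluster point $x^*$ of $x^j$ is then feasible and satisfies $f_0(x^*)+|x^*-x|^4\le f_0(x)$. Thus $x^j\to x$, and the additional restrictions are eventually inactive.

Suppose $u^j\ne0$ along a subsequence. Lemma 1 applies there, with

$$y^j=c-(R+\lambda_j)u^j/|u^j|,\qquad\lambda_j\ge0.$$

It yields either an element of $Y(x)$ outside the open ball or a unit vector in $Y_0(x)$. Both are excluded. So $u^j=0$ for large $j$, and (3.2) follows from $\psi_j(0)=0$. ∎

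For $x\in X(v)$, let $S(x)$ be the set of $y\in\mathbb R^m$ such that every $\varepsilon>0$ admits a $\delta>0$ with

$$f_0(x')\ge f_0(x)+y\cdot u-\varepsilon|u|\quad\text{whenever}\quad|x'-x|\le\delta,\ \ |u|\le\delta,\ \ F(x')+u\in K.\tag{3.3}$$

This is a localized form of the regular subdifferential [18] of the optimal value with respect to $u$. Directly from the definitions, $S(x)$ is closed and convex and contains $Y^a(x)$.

The next theorem is the central step. The idea of treating separately the subspace parallel to a subdifferential comes from the $\mathcal{VU}$-decomposition of Lemaréchal, Oustry and Sagastizábal [12]; see [5] for nonconvex functions. Here it is used to produce a relaxed program with only one multiplier.

**Theorem 4.** *Let $x\in X(v)$ and $Y(x)\ne\emptyset$. Then $x$ is relaxable of order $r$ if and only if $Y(x)\subset S(x)$. In that case every free set has the required property.*

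**Proof.** Let $J$ be a free set, viewing $\mathbb R^J$ as a coordinate subspace of $\mathbb R^m$. Let $y\in\operatorname{ri}\operatorname{co}Y(x)$, and consider the problem

$$\text{minimize } f_0(x')-y\cdot u\ \text{ over }(x',u)\in\mathbb R^n\times\mathbb R^J\quad\text{subject to}\quad F(x')+u\in K.\tag{$Q_y$}$$

A point $x'$ is feasible in $(R_y)$ exactly when some $(x',u)$ is feasible in $(Q_y)$. A best choice is then $u_i=-f_i(x')$ for $i\in J$. It gives the objective of $(R_y)$ and tends to $0$ as $x'\to x$. Hence $x$ is locally optimal in $(R_y)$ if and only if $(x,0)$ is locally optimal in $(Q_y)$.

*Suppose $x$ is relaxable with the free set $J$.* Regard $(Q_y)$ as a family independent of the parameter. Its Lagrangian at a multiplier $y'$ is $l(v,x',y')+(y'-y)\cdot u$. Its first-order multipliers at $(x,0)$ are therefore the $y'\in Y^1(x)$ with $y'_J=y_J$.

For $r=2$, each subspace (2.1) formed for $(Q_y)$ contains $M^j\times\{0\}$, where $M^j$ is formed for the original problem at $(v,x^j)$. Each limit subspace consequently contains $M\times\{0\}$ for some $M\in\mathcal M(x)$.

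Thus, for either $r$, a multiplier $y'$ of order $r$ for $(Q_y)$ lies in $Y(x)$ and has $y'_J=y_J$. Since $y'-y\in L(x)$, we get $y'=y$. In the same way, a singular multiplier $z$ lies in $Y_0(x)\subset L(x)$ and has $z_J=0$, so $z=0$.

If $y\notin S(x)$, there are $\varepsilon>0$ and $(z^j,a^j)\to(x,0)$ with $F(z^j)+a^j\in K$ and

$$f_0(z^j)-y\cdot a^j+\varepsilon|a^j|<f_0(x).$$

Apply Lemma 2 to $(Q_y)$, with the points $(z^j,0)$, center $y$ and radius $\varepsilon$. It gives feasible points of $(Q_y)$ that converge to $(x,0)$ and have objective value below $f_0(x)$. This contradicts local optimality. Hence $\operatorname{ri}\operatorname{co}Y(x)\subset S(x)$, and closedness gives $Y(x)\subset S(x)$.

*Conversely, suppose $Y(x)\subset S(x)$*, and let $J$ be any free set. If $J=\emptyset$, then $(R_y)$ is $(P_v)$, in which $x$ is optimal. Otherwise the projection of $\operatorname{co}Y(x)$ on $\mathbb R^J$ is a neighborhood of $y_J$. So for some $\eta>0$ there are vectors $y^e\in S(x)$ with $y^e_J=y_J+\eta e$, one for each $e\in\{-1,1\}^J$.

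Apply (3.3) to these finitely many vectors with $\varepsilon=\eta$. For feasible points of $(Q_y)$ near $(x,0)$ this gives

$$f_0(x')-f_0(x)\ge\max_e\,y^e\cdot u-\eta|u|=y\cdot u+\eta\sum_{i\in J}|u_i|-\eta|u|\ge y\cdot u.$$

So $(x,0)$ is locally optimal in $(Q_y)$.

It remains to check (2.2) when $r=2$. Take $\bar y\in Y^2(x)$ and a vector $w$ orthogonal to $\nabla f_i(x)$ for all $i\in I(x)$. In (3.3) put $x'=x+tw$, with $u_i=-f_i(x')$ for $i\in I(x)$ and $u_i=0$ otherwise. Since $u=O(t^2)$, we obtain

$$l(v,x+tw,\bar y)\ge l(v,x,\bar y)-o(t^2).$$

Thus $\nabla^2_{xx}l(v,x,\bar y)$ is positive semidefinite on *every* $M\in\mathcal M(x)$. For $z\in Y^2_0(x)$ it follows that $\bar y+z\in Y^2(x)$, so $z\in L^2(x)$. ∎

The upper estimate without a constraint qualification rests on a mean value argument in the spirit of Zagrodny [19].

**Lemma 3.** *Let $x\in X(v)$, $\emptyset\ne Y(x)\subset S(x)$, $\sigma_x(h)<\infty$ and $t_j\downarrow0$. Then there are $x^j\to x$ and $b^j\to h$ with*

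$$F(x^j)+t_jb^j\in K,\qquad\limsup_j\,[f_0(x^j)-f_0(x)]/t_j\le\sigma_x(h).$$

**Proof.** The case $h=0$ is trivial. Otherwise, by rescaling $t_j$, assume $|h|=1$. Fix $y\in Y(x)$, $\alpha>\sigma_x(h)$ and $0<\varepsilon<\alpha-y\cdot h$, and take $\delta$ from (3.3). Decompose vectors as $b=\beta h+b_\perp$ with $b_\perp\cdot h=0$. For $R\ge1$ put

$$\pi(b)=|b_\perp|^2+[\beta-1]_+^3,\qquad\psi(b)=-\alpha\beta+R\pi(b).$$

Let $(x^j,t_jb^j)$ minimize $f_0(x')+|x'-x|^4+t_j\psi(u/t_j)$ over the compact set of pairs $(x',u)$ in (3.3). Comparison with $(x,0)$ gives

$$[f_0(x^j)-f_0(x)+|x^j-x|^4]/t_j+R\pi(b^j)\le\alpha\beta_j.\tag{3.4}$$

Combining this with (3.3), we get

$$|x^j-x|^4/t_j+R\pi(b^j)\le(\alpha-y\cdot h)\beta_j+\varepsilon|\beta_j|+(|y|+\varepsilon)|b^j_\perp|.$$

The choice of $\varepsilon$ controls negative $\beta_j$, and the superlinear growth of $\pi$ controls positive $\beta_j$ and $b^j_\perp$. So $b^j$ is bounded independently of $j$ and $R$. The left side is therefore at most a constant $C$ independent of $j$ and $R$. In particular $(x^j,t_jb^j)\to(x,0)$.

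Fix $R$. Lemma 1 applies to the bounded sequence $y^j=-\nabla\psi(b^j)$, for which

$$y^j\cdot h=\alpha-3R[\beta_j-1]_+^2.$$

Its cluster points lie in $Y(x)$ and $\alpha>\sigma_x(h)$, so $\beta_j>1$ for large $j$. For such $j$,

$$|b^j-h|\le\eta:=(C/R)^{1/2}+(C/R)^{1/3},$$

and (3.4) gives $[f_0(x^j)-f_0(x)]/t_j\le\alpha+|\alpha|\eta$. We may take $\alpha$ arbitrarily near $\sigma_x(h)$, and then $\eta$ arbitrarily small. A diagonal selection finishes the proof. ∎

**Theorem 5.** *Suppose every $x\in X(v)$ is relaxable of order $r$. Fix an extension, a direction $\zeta$ and a sequence $t_j\downarrow0$.*

(i) *For every sequence $\zeta^j\to\zeta$ there is an $x\in X(v)$ with $\liminf\Delta(t_j,\zeta^j)\ge\Phi(x;\zeta)$.*

(ii) *For every $x\in X(v)$ there is a sequence $\zeta^j\to\zeta$ with $\limsup\Delta(t_j,\zeta^j)\le\Phi(x;\zeta)$.*

(iii) *If $Y_0(x)=\{0\}$, the inequality in* (ii) *holds for every sequence $\zeta^j\to\zeta$.*

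**Proof.** By Theorem 4, $Y(x)\subset S(x)$ for all $x\in X(v)$. Write $\zeta^j=(k^j,h^j,\kappa_j)$ and $v^j=v+t_jk^j$, and put

$$b(x)=h+\nabla_vF(v,x)k,\qquad e(x)=\nabla_vf_0(v,x)\cdot k+\kappa\,\partial_\tau\gamma(0,x).$$

Then $\Phi(x;\zeta)=e(x)+\sigma_x(b(x))$. Whenever $x^j\to x$ and $\zeta^j\to\zeta$, the mean value theorem gives

$$\begin{aligned}F(v^j,x^j)+t_jh^j&=F(x^j)+t_jb(x)+o(t_j),\\ f_0(v^j,x^j)+\gamma(t_j\kappa_j,x^j)&=f_0(x^j)+t_je(x)+o(t_j).\end{aligned}\tag{3.5}$$

(i) We may assume the lower limit is not $+\infty$, and pass to a subsequence realizing it. By (1.1), the perturbed problems have optimal solutions $x^j$ forming a bounded sequence. Along a further subsequence $x^j\to x$. This limit is feasible and has $f_0(x)\le p(v)$, so $x\in X(v)$. For each $y\in Y(x)$, (3.3) and (3.5) yield

$$\lim\Delta(t_j,\zeta^j)\ge e(x)+y\cdot b(x).$$

Take the supremum over $y$.

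(ii) Assume $\Phi(x;\zeta)<\infty$, and take $x^j\to x$ and $b^j\to b(x)$ from Lemma 3. Set $k^j=k$, $\kappa_j=\kappa$ and

$$h^j=b^j-[F(v^j,x^j)-F(x^j)]/t_j.$$

Then $h^j\to h$, and $x^j$ is feasible for the perturbed problem. The estimate follows from (3.5).

(iii) The family with data $f_0(v',x')$ and $F(v',x')+u$, parameterized by $(v',u)$, is of class $C^r$ and has the same multiplier sets as the original one. Apply Lemma 2 to it, with $z^j=x$ and

$$a^j=F(x)-F(v^j,x)-t_jh^j=-t_jb(x)+o(t_j).$$

The resulting points satisfy $x^j\to x$, so $\gamma(t_j\kappa_j,x^j)=t_j\kappa\,\partial_\tau\gamma(0,x)+o(t_j)$. Hence

$$\limsup\Delta(t_j,\zeta^j)\le e(x)+c\cdot b(x)+R|b(x)|$$

for every open ball, with center $c$ and radius $R$, that contains the compact set $Y(x)$.

If $b(x)=0$ we are done. Otherwise let $\hat b=b(x)/|b(x)|$ and $\alpha>\sigma_x(\hat b)$. For large $\lambda$, the ball with $c=-\lambda\hat b$ and $R=\lambda+\alpha$ contains $Y(x)$. It gives the bound $e(x)+\alpha|b(x)|$. Let $\alpha\downarrow\sigma_x(\hat b)$. ∎

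**Proof of Theorem 3.** Assume (a). Theorem 5(i), applied to sequences realizing $q_+(\zeta)$, gives an $\bar x\in X(v)$ with $\Phi(\bar x;\zeta)\le q_+(\zeta)$. Part (ii) gives $q_+(\zeta)\le\Phi(x;\zeta)$ for all $x\in X(v)$. So the minimum is attained at $\bar x$, and parts (i) and (ii) now give (b). Plainly (b) implies (c).

Assume (c), and suppose (a) fails. By Theorem 4 there are $x\in X(v)$ and $y\in Y(x)\setminus S(x)$. So there are $\varepsilon>0$ and $(x^j,u^j)\to(x,0)$ with

$$F(x^j)+u^j\in K,\qquad f_0(x^j)<p(v)+y\cdot u^j-\varepsilon|u^j|.$$

Necessarily $u^j\ne0$. Along a subsequence, $t_j=|u^j|\downarrow0$ and $u^j/t_j\to h$. Put $\zeta=(0,h,1)$. Every extension with $\partial_\tau\gamma(0,x)=0$ then satisfies

$$q_+(\zeta)\le\liminf_j\,[q(v,u^j,t_j)-p(v)]/t_j\le y\cdot h-\varepsilon.\tag{3.6}$$

We choose $\gamma$ so that the other optimal solutions cannot account for this inequality. Write $\sigma(x')=\sigma_{x'}(h)>-\infty$ for $x'\in X(v)$. By (c) with $\gamma=0$, the function $\sigma$ attains its minimum, so it is bounded below. Define

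$$\sigma_*=\lim_{\delta\downarrow0}\ \inf\{\sigma(x'):x'\in X(v),\ |x'-x|\le\delta\},\qquad\mu=\min\{y\cdot h-\varepsilon,\ \sigma_*\}.$$

Then $\mu$ is finite and $\sigma(x)>\mu$. The function

$$\omega(\delta)=\sup\{[\mu-\sigma(x')]_+:x'\in X(v),\ |x'-x|\le\delta\}$$

is bounded and nondecreasing, and tends to $0$ as $\delta\downarrow0$. Hence

$$g(x')=\int_1^2\omega(\lambda|x'-x|)\,d\lambda+\min\{1,|x'-x|\}$$

is bounded and continuous on $\mathbb R^n$, and

$$g(x)=0,\qquad\sigma(x')+g(x')>\mu\quad\text{for all }x'\in X(v).\tag{3.7}$$

Take a compactly supported $C^\infty$ function $\varphi$ with integral $1$, and set

$$\gamma(\tau,x')=\tau\int g(x'+\tau z)\varphi(z)\,dz.$$

This function is bounded for $|\tau|<1$ and is of class $C^1$, with

$$\nabla_{x'}\gamma=-\int g(x'+\tau z)\nabla\varphi(z)\,dz,\qquad\partial_\tau\gamma=\int g(x'+\tau z)\big[\varphi(z)-\operatorname{div}(z\varphi(z))\big]\,dz.$$

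Indeed, these identities follow by integration by parts when $g$ is smooth, and they pass to locally uniform limits. In particular $\partial_\tau\gamma(0,\cdot)=g$.

For this extension, (c) says that $q_+(\zeta)$ is the attained minimum of $\sigma+g$ on $X(v)$. By (3.7) the minimum exceeds $\mu$. But it is at most $y\cdot h-\varepsilon$ by (3.6), and at most $\sigma_*$ because $g$ is continuous and vanishes at $x$. This is a contradiction. ∎

**Proof of Theorems 1 and 2.** The constraint qualification makes each $Y(x)$ nonempty and compact. Assume (a). By Theorem 3, $\Phi(\cdot;\zeta)$ attains its minimum on $X(v)$. Parts (i) and (iii) of Theorem 5 show that this finite minimum is the Hadamard derivative of $q$. Restricting to $p=q(\cdot,0,0)$ gives (1.2) or (2.3). For $r=1$, both (a) and the constraint qualification involve only the functions $f_i(v,\cdot)$, so the conclusion applies to every perturbation of $(P_v)$.

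Conversely, (b) in either theorem implies condition (c) of Theorem 3, and hence (a).

For the final assertions, note that (3.6) varies only $u$ and $\tau$. If $X(v)$ is finite, then $\mu=y\cdot h-\varepsilon$, and (3.7) can be met by a bounded $C^\infty$ function $g$. We may then use $\gamma=\tau g$. If $X(v)=\{x\}$, the function $g=0$ satisfies (3.7). ∎

**Proof of Corollaries 1 and 2.** In the singleton cases, (2.2) holds and $J=\emptyset$, so $(R_y)$ is $(P_v)$. In the cases involving augmentability, $Y(x)\subset\operatorname{cl}Y^a(x)\subset S(x)$, and Theorem 4 applies.

There remains case (iii) of Corollary 1. Write $I_+=I_+(x)$ and take $y\in\operatorname{ri}Y^1(x)$. Then $y_i>0$ for all $i\in I_+$ with $i\le s$, and consequently

$$L^1(x)=\Big\{z:\ z_i=0\ (i\notin I_+),\ \ \sum_i z_i\nabla f_i(x)=0\Big\}.$$

Let $J$ be a free set and $B=I_+\setminus J$. The gradients indexed by $B$ form a basis for the span of those indexed by $I_+$. Consider

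$$N=\{x':\ f_i(x')=0\ (i\in B),\ \ f_i(x')\le0\ (1\le i\le s,\ i\notin I_+)\}.$$

A singular multiplier $z$ for this system at $x$, extended by $z_J=0$, satisfies $y+tz\in Y^1(x)$ for small $t>0$. So $z\in L^1(x)$, whence $z=0$. The system therefore satisfies the Mangasarian–Fromovitz condition. By Robinson's theorem [15], the distance to $N$ from points near $x$ is at most a constant times their constraint violation.

Let $x'$ be feasible in $(R_y)$ and near $x$. There is then an $x''\in N$ with

$$|x''-x'|\le C\sum_{i\in B,\ i\le s}|f_i(x')|.$$

Since $\nabla_xl(v,\cdot,y)$ is continuous and vanishes at $x$, for $x'$ close enough to $x$ we have

$$f_0(x')+\sum_{i\in J}y_if_i(x')=l(v,x',y)+\sum_{i\in B,\ i\le s}y_i|f_i(x')|\ge l(v,x'',y).$$

By constant rank, near $x$ each gradient indexed by $J$ is a linear combination of those indexed by $B$. The functions indexed by $J$ are therefore constant, hence zero, near $x$ on the manifold $\{f_i=0,\ i\in B\}$. So $x''$ is feasible in $(P_v)$, and $l(v,x'',y)=f_0(x'')\ge f_0(x)$. Thus $x$ is locally optimal in $(R_y)$. ∎

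**Proof of Corollary 3.** Take $\gamma=0$ and $\zeta=(k,0,0)$. Theorem 3 gives the lower estimate and a minimizer $x$ of $\Phi^1(\cdot;\zeta)$. For the upper estimate we may assume the minimum is finite.

Given $t_j\downarrow0$ and $k^j\to k$, apply Lemma 3 with $h=\nabla_vF(v,x)k$. By (3.5), its points $x^j$ violate the constraints of $(P_{v+t_jk^j})$ by $o(t_j)$, and have objective value at most $p(v)+t_j\Phi^1(x;\zeta)+o(t_j)$. By (2.4), a displacement of size $o(t_j)$ makes them feasible. This changes the objective by $o(t_j)$. ∎
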